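# Two Generators Suffice: The Minimax Cost of the Discriminator–Generator Interplay in GANs

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a generative adversarial network (GAN) is trained on a finite pool of $m$ latent samples, the standard bounds on its estimation error involve the complexity of all discriminator–generator compositions. We determine how much of this interplay is a real statistical cost. Let the data lie in $\mathbb R^D$, suppose that every one-dimensional projection of the generator class has Rademacher complexity at most $A/\sqrt m$, and put $\kappa=A\sqrt D/m$. For ReLU discriminators with bounded Frobenius norms and $\kappa\le1$, the interplay adds $\sqrt\kappa$ to the minimax error of a single generator. For a mixture of $K\ge2$ generators it adds only $\kappa/\sqrt K$, up to logarithmic factors. Thus, once $m\ge D$, two generators trained on random halves of the pool remove the dependence on the dimension. The improvement requires a nonlinear discriminator: for linear discriminators the added term is $\sqrt{\kappa/K}$. All three rates are matched by lower bounds.**

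***Index Terms*—GAN training, estimation error, neural net distance, mixtures of generators, minimax rates**

## I. Introduction

A generative adversarial network [2] learns a map $g$ that carries a latent distribution $p_z$ to a distribution $p_g$ close to a target $p_x$. Closeness can be measured by the neural net distance [3],

$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}\,(pf-qf),\qquad pf:=\int f\,dp, \tag{1}$$

where $\mathcal F$ is the discriminator class. Ji, Zhou and Liang [1] study training from $n$ real samples and a fixed pool of $m$ latent samples. With $\hat p_x$ and $\hat p_g$ the corresponding empirical distributions, the trained generator is

$$\hat g\in\arg\min_{g\in\mathcal G}\ d_{\mathcal F}(\hat p_x,\hat p_g). \tag{2}$$

They bound its estimation error by the Rademacher complexities of $\mathcal F$ and of the compositional class $\mathcal F\circ\mathcal G$. They interpret the second term as the interplay between the two networks, and conclude that the generator needs more samples than the discriminator.

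The compositional term combines two effects. A generator can overfit the pool along a direction of the data space that is fixed in advance. It can also overfit along a direction that depends on the pool, which the discriminator then finds. Only the second effect is an interaction between the players. This leads to two questions.

Q1: If the generator class has small complexity along each fixed direction, how much can the interplay add to the estimation error?

Q2: Can this cost be avoided by mixing several generators, and how many are needed?

### A. Our Contributions

We answer both questions for the Frobenius-norm ReLU discriminators of [1]. Suppose that the complexity along each fixed direction of $\mathbb R^D$ is at most $A/\sqrt m$, and write

$$\kappa=\frac{A\sqrt D}{m}.$$

At fixed depth and unit norms, the minimax estimation error of a mixture of $K$ generators is $n^{-1/2}+Am^{-1/2}$ plus the following interplay term, with the total truncated at one.

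| Discriminator | $K=1$ | $K\ge2$ |
|---|---|---|
| ReLU network | $\min\{1,\sqrt\kappa\}$ | $\min\{1,\kappa\}/\sqrt K$ |
| Linear | $\min\{1,\sqrt\kappa\}$ | $\min\{1,\sqrt\kappa\}/\sqrt K$ |

The ReLU rate for $K\ge2$ is sharp up to powers of $\log m$. The others are sharp up to constants.

For one generator, the interplay is therefore real and grows as $D^{1/4}$. Our main result is that a second generator changes its order in $m$ from $m^{-1/2}$ to $m^{-1}$. For $A\le\sqrt D$, error $\varepsilon$ requires about $A\sqrt D/\varepsilon^2$ latent samples with one generator, and about $A^2/\varepsilon^2+A\sqrt D/\varepsilon$ with two. The estimator only solves (2) on random halves of the pool and mixes the solutions uniformly.

### B. Related Work

**Estimation error with finitely many latent samples:** The closest work is [1]. The analyses in [4]–[6] also control the latent sampling error through the class $\mathcal F\circ\mathcal G$. Bounds of this kind apply to a single generator, so by Theorem 3 they cannot reach the rate of Theorem 2. The lower bound in [1] concerns the number of real samples only.

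**Vector-valued classes:** Vector contraction inequalities [7], [8] reduce a vector-valued class to its coordinates, at a cost of at least $\sqrt D$ when only coordinatewise complexities are known. Under our assumption, a covering of the sphere gives $(A+\sqrt D)/\sqrt m$. Theorem 1 replaces $\sqrt D$ by the optimal $(A\sqrt D)^{1/2}$.

**Mixtures and aggregation:** Mixtures of generators are used in [3] to obtain equilibria, and [9] learns weights for pretrained generators. Our estimator is a form of bagging [10]. Recent work on adversarially robust classification [11], [12] shows that bagging succeeds where a single empirical minimizer fails, by exchanging a supremum with an average over resamples. The same exchange appears in our proofs of (11) and Proposition 1. On its own, it gives no improvement at $K=2$. The closest analogue of the jump at $K=2$ is in aggregation, where convex combinations attain fast rates for strongly convex losses [13], [14]. The distance (1) is not strongly convex, and the jump does not occur for linear discriminators.

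**Techniques:** We use the layer peeling of Golowich, Rakhlin and Shamir [15], and Gaussian smoothing as in PAC-Bayesian margin bounds [16]. Geometric means of a similar origin occur in Latała's estimates for Gaussian chaoses [17]. Localization through sup-norm covers follows an idea of Srebro, Sridharan and Tewari [18].

### C. Scope of the Setting

The lower bounds treat $p_z$ as accessible only through the pool, as in the domain translation problems that motivate [1]. They are worst-case over generator classes with a given $A$, and particular classes can be easier. For example, the fully connected generator class of [1] is closed under rotations of the output. Lemma 1 then bounds its normalized compositional complexity by $(A+\sqrt{2d})/\sqrt m$, where $d$ is the discriminator depth. The interplay studied here arises for generator classes without this symmetry.

## II. Estimation Error of a Single Generator

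### A. Problem Formulation

The real data and all generator outputs lie in the Euclidean ball of radius $B$ in $\mathbb R^D$. The latent space is arbitrary. The real and latent samples are i.i.d. and independent of each other. The class $\mathcal F$ consists of the networks

$$f(x)=\mathbf w_d^{\top}\sigma\big(\mathbf W_{d-1}\cdots\sigma(\mathbf W_1x)\big),\qquad \|\mathbf W_i\|_F\le M_w(i),\quad\|\mathbf w_d\|\le M_w(d), \tag{3}$$

where $\sigma$ is the ReLU and the widths are arbitrary. Let $U=\prod_iM_w(i)$. The case $d=1$ is the linear discriminator. Throughout, $\epsilon_i$ and $\epsilon_{ji}$ are independent uniform signs, and $C,c>0$ are universal constants. All suprema and selections are assumed measurable.

**Definition 1** (Directional complexity)**.** *For $A\ge1$, the class $\mathcal G$ is $A$-regular if, for every unit vector $u$, every $k$ and all latent points $z_1,\dots,z_k$,*

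$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^k\epsilon_i\langle u,g(z_i)\rangle\le AB\sqrt k .$$

This condition does not involve the discriminator. Since $\langle u,x\rangle=\sigma(\langle u,x\rangle)-\sigma(-\langle u,x\rangle)$, it follows, up to a factor of two, from a distribution-free bound of the same order on $\mathcal F\circ\mathcal G$. As an example, the generators $g(z)=J(z)v$ with $\|v\|\le1$, for a fixed map $J$ with $\|J(z)\|_{\rm op}\le B$, form a $1$-regular class.

As in [1], an estimate $\hat q$ is compared with the best generator in the class. Its expected estimation error is

$$\mathcal E(\hat q)=\mathbb E\,d_{\mathcal F}(p_x,\hat q)-\inf_{g\in\mathcal G}d_{\mathcal F}(p_x,p_g).$$

### B. Upper Bound on Estimation Error

**Theorem 1.** *Let $\mathcal G$ be $A$-regular and $d\ge1$. The generator (2) satisfies*

$$\mathcal E(p_{\hat g})\le CUB\left(\sqrt{\frac dn}+\frac{A+\sqrt d}{\sqrt m}+\sqrt\kappa\right).$$

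*Proof.* See Appendix B. □

The term $\sqrt\kappa$ is the geometric mean of $A/\sqrt m$, the complexity along one direction, and $\sqrt{D/m}$, the cost of a union bound over all directions.

## III. Mixtures of Generators and Minimax Optimality

### A. Training on Half Pools

Let $m\ge4$ and $k=\lfloor m/2\rfloor$. Arrange $2k$ latent samples into pairs $(Z_{i,+1},Z_{i,-1})$. For $j=1,\dots,K$, draw signs $\epsilon_{j1},\dots,\epsilon_{jk}$, and let $\hat g_j$ solve (2), by a fixed rule, with all real samples and the half pool $\{Z_{i,\epsilon_{ji}}\}_{i\le k}$. The estimator is

$$\hat q_K=\frac1K\sum_{j=1}^Kp_{\hat g_j}. \tag{4}$$

If each problem is solved only to accuracy $\zeta$, the bounds below increase by $\zeta$.

### B. Upper Bounds on Estimation Error

**Theorem 2** (ReLU discriminators)**.** *Let $\mathcal G$ be $A$-regular, $d\ge2$ and $K\ge2$. Then*

$$\mathcal E(\hat q_K)\le CUB\left(\sqrt{\frac dn}+\frac{A\log^3m+\sqrt d}{\sqrt m}+\sqrt{\frac dK}\,\min\{1,\kappa\log^4m\}\right).$$

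*Proof.* See Appendix C. □

The theorem assumes neither realizability nor convexity of $\mathcal G$. To see the mechanism, take $K=2$ and let $\omega$ be the training loss. The second generator can overfit substantially only along directions that could not be predicted before its half pool was drawn. The target and the first generator have little mass along such directions.

A discriminator that puts first-layer weight $\beta$ on these directions gains at most about $\beta\sqrt{\omega\kappa}$ against the second generator. Its norm constraint makes it lose about $\omega\beta^2$ against the first. The difference is $O(\kappa)$ for every $\beta$ and $\omega$.

The factor $\sqrt\omega$ appears because a ReLU discriminator sees $|\langle u,x\rangle|$, so a small training loss limits the spread of the generator. A linear discriminator sees only means, and the rate is different.

**Proposition 1** (Linear discriminators)**.** *Let $\mathcal G$ be $A$-regular, $d=1$ and $K\ge1$. Then*

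$$\mathcal E(\hat q_K)\le CUB\left(\frac1{\sqrt n}+\frac A{\sqrt m}+\frac{\min\{1,\sqrt\kappa\}}{\sqrt K}\right).$$

*Proof.* See Appendix B. □

### C. Minimax Lower Bound

A *$K$-mixture estimator* is any rule, possibly randomized, that maps the two samples to generators $g_1,\dots,g_K\in\mathcal G$ and a probability vector $\alpha$. Its output is $\hat q=\sum_j\alpha_jp_{g_j}$. Define

$$\mathcal E_K^*=\sup_{\mathcal G\ A\text{-regular}}\ \inf_{\hat q}\ \sup_{p_x,p_z}\ \mathcal E(\hat q).$$

**Theorem 3** (Minimax lower bound)**.** *Let $\psi=\min\{1,\sqrt\kappa\}$ if $K=1$ or $d=1$, and let $\psi=\min\{1,\kappa\}$ otherwise. Then*

$$\mathcal E_K^*\ge cUB\min\left\{1,\ \frac1{\sqrt n}+\frac A{\sqrt m}+\frac\psi{\sqrt K}\right\}.$$

*Proof.* See Appendix D. □

Together with the upper bounds and the trivial bound $\mathcal E\le2UB$, this proves the table in Section I-A.

**Corollary 1.** *Fix $d\ge2$, and let $U=B=1$, $A\le\sqrt D$, $\varepsilon\le c$ and $n\ge Cd/\varepsilon^2$. The number of latent samples needed for $\mathcal E^*_K\le\varepsilon$ is*

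$$\Theta\left(\frac{A\sqrt D}{\varepsilon^2}\right)\ \text{ for }K=1,\qquad \widetilde\Theta\left(\frac{A^2}{\varepsilon^2}+\frac{A\sqrt D}{\varepsilon}\right)\ \text{ for }K=2,$$

*where $\widetilde\Theta$ hides logarithmic factors.*

*Proof.* Solve the bounds of Theorems 1–3 for $m$. □

When $m\ge D$ we have $\kappa\le A/\sqrt m$. Up to logarithms, two generators are then as good as any number against a ReLU discriminator. Against a linear discriminator, order $\sqrt D/A$ generators are needed to reach the same error.

## IV. Conclusion

We separated the overfitting of the generator from its interplay with the discriminator and determined the minimax cost of the latter. For ReLU discriminators and $\kappa\le1$, it is $\sqrt\kappa$ with one generator and $\kappa/\sqrt K$, up to logarithms, with $K\ge2$. We do not know whether the logarithms in Theorem 2 are necessary.

## Appendix A: Supporting Lemmas

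By homogeneity, all proofs take $B=1$ and $M_w(i)=1$. Then $\mathcal F=-\mathcal F$ and $|f(x)|\le\|x\|$, and $f(x)$ is a $1$-Lipschitz function of $\mathbf W_1x$. We write $\mathbb B$ for the unit ball of $\mathbb R^D$, and $\mathbb B_V$ for that of a subspace $V$.

We use five standard tools.

**(T1) Contraction** [19, Theorem 4.12 and its proof]. For a bounded $H\subset\mathbb R^N$ and $1$-Lipschitz functions $\varphi_i$,
$$\mathbb E\sup_{h\in H}\sum_i\epsilon_i\varphi_i(h_i)\le\mathbb E\sup_{h\in H}\langle\epsilon,h\rangle.$$
If also $\varphi_i(0)=0$, then for $\lambda>0$ and any bounded set of pairs $(h_0,h)$,
$$\mathbb E\,e^{\lambda\sup[h_0+\sum_i\epsilon_i\varphi_i(h_i)]}\le\mathbb E\,e^{\lambda\sup[h_0+\langle\epsilon,h\rangle]}.$$

**(T2) Bounded differences.** If flipping one of $N$ signs changes $Y$ by at most $2\beta$, then $\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\lambda^2N\beta^2/2$ and $\operatorname{Var}Y\le N\beta^2$.

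**(T3) Maurey's inequality** [20]. For convex $\phi$ and $Q\phi(x)=\inf_y[\phi(y)+\|x-y\|^2/16]$, we have $\mathbb Ee^{Q\phi(\epsilon)}\,\mathbb Ee^{-\phi(\epsilon)}\le1$. Taking $\phi=\sup_{h\in H}\langle\cdot,h\rangle$ and applying Jensen's inequality gives
$$\mathbb E\exp\sup_{h\in H}\big[\langle\epsilon,h\rangle-4\|h\|^2\big]\le\exp\mathbb E\sup_{h\in H}\langle\epsilon,h\rangle.$$

**(T4) Sup-norm covers** [21]. A set $J$ of coordinates is $\gamma$-shattered by $H$ if there are levels $w_i$ such that, for every sign vector $\epsilon$, some $h\in H$ satisfies $\epsilon_i(h_i-w_i)\ge\gamma$ on $J$. Let $\mathrm{fat}_\gamma(H)$ be the largest size of such a set. For $\gamma\le1$, every $H\subset[-1,1]^N$ has a sup-norm $\gamma$-cover of log-cardinality at most $C(1+\mathrm{fat}_{\gamma/4}(H))\log^2(eN/\gamma)$.

**(T5) Gaussian smoothing.** Suppose that $\mathbb E_\epsilon e^{\Psi(y,\epsilon)}\le1$ for every $y\in V$, and let $\xi$ be standard Gaussian on $V$. Then, for $\rho>0$,
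$$\mathbb E_\epsilon\sup_{u\in\mathbb B_V}\mathbb E_\xi\Psi(u+\rho\xi,\epsilon)\le\frac1{2\rho^2}.$$
Indeed, the Donsker–Varadhan inequality bounds the inner expectation by $\|u\|^2/(2\rho^2)+\log\mathbb E_\xi e^{\Psi(\rho\xi,\epsilon)}$. The last term has nonpositive mean by Jensen's inequality.

### A. Peeling with a Penalty on the First Layer

Let $T\subset\mathbb B^N$ be a set of arrays $t=(t_1,\dots,t_N)$. Let $\Pi_\ell$ be finitely many orthogonal projections, and let $c_\ell:T\to[0,\infty)$ be bounded. For a network $f$, define
$$\nu_t(f)=\sum_\ell c_\ell(t)\,\|\mathbf W_1\Pi_\ell\|_F,$$
where $\mathbf W_1=u^\top$ if $f=\langle u,\cdot\rangle$. Let $\mathcal F_j$ contain the depth-$j$ networks with all norms at most one, and set
$$Y_j=\sup_{t\in T,\,f\in\mathcal F_j}\Big[\frac1N\sum_i\epsilon_if(t_i)-\nu_t(f)\Big].$$

**Lemma 1.** $\mathbb EY_d\le\mathbb EY_1+\sqrt{2d/N}$.

*Proof.* Normalize the nonzero rows of the last hidden layer. By Cauchy–Schwarz, each $f\in\mathcal F_{j+1}$ then has the form

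$$f=\sum_ra_r\,\sigma(f_r),\qquad f_r\in\mathcal F_j,\qquad\sum_r|a_r|\le1. \tag{5}$$

Moreover, $\sum_r|a_r|\nu_t(f_r)\le\nu_t(f)$. For $j\ge2$, this holds because each $f_r$ has the same first layer as $f$. For $j=1$, it follows from $\sum_r|\mathbf w_{2,r}|\,\|\mathbf W_{1,r}\Pi_\ell\|\le\|\mathbf W_1\Pi_\ell\|_F$.

Hence $Y_{j+1}\le\max\{Y_j^+,Y_j^-\}$, where $Y_j^\pm\ge0$ is defined like $Y_j$ with $\pm\sigma(f(t_i))$ in place of $f(t_i)$. By (T1), $\mathbb Ee^{\lambda Y_{j+1}}\le2\,\mathbb Ee^{\lambda Y_j}$. Jensen's inequality and (T2) give
$$\mathbb EY_d\le\mathbb EY_1+\frac{d\log2}\lambda+\frac\lambda{2N}.$$
Optimizing over $\lambda$ proves the lemma. □

Take $T$ to be a singleton and $\nu=0$. Then $\mathbb EY_1\le N^{-1/2}$, so symmetrization shows that the empirical distribution $\hat p$ of $N$ samples from any $p$ on $\mathbb B$ satisfies

$$\mathbb E\,d_{\mathcal F}(p,\hat p)\le6\sqrt{d/N}. \tag{6}$$

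### B. From One Direction to All Directions

For $b\ge1$, call $T\subset\mathbb B^N$ *$b$-regular* if
$$\mathbb E\sup_{t\in T}\sum_{i\in J}\epsilon_i\langle y,t_i\rangle\le b\|y\|\sqrt{|J|}\qquad\text{for all }y\in\mathbb R^D,\ J\subset[N].$$

**Lemma 2.** *If $T$ is $b$-regular, then*
$$\mathbb E\sup_{t\in T}\Big\|\sum_i\epsilon_it_i\Big\|\le\sqrt N\Big(b+5\sqrt{b\sqrt D}\Big).$$

*Proof.* By (T3), for each $\lambda>0$ the function
$$\Psi(y,\epsilon)=\sup_{t\in T}\sum_i\big[\lambda\epsilon_i\langle y,t_i\rangle-4\lambda^2\langle y,t_i\rangle^2\big]-\lambda b\|y\|\sqrt N$$
satisfies the hypothesis of (T5). For $\rho\le1$ and $u\in\mathbb B$, we have $\mathbb E_\xi\langle u+\rho\xi,t_i\rangle^2\le2$ and $\mathbb E_\xi\|u+\rho\xi\|\le1+\rho\sqrt D$. Moving $\mathbb E_\xi$ inside the supremum over $t$ gives
$$\mathbb E\sup_t\Big\|\sum_i\epsilon_it_i\Big\|\le8\lambda N+b\sqrt N(1+\rho\sqrt D)+\frac1{2\lambda\rho^2}.$$
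Choose $\rho^2=1/(b\sqrt D)$ and $\lambda=1/(4\rho\sqrt N)$. □

In the next two lemmas, $T$ is $b$-regular, $V$ is a subspace of dimension at most $r$, and
$$H=\big\{(\langle u,t_i\rangle)_{i\le N}:u\in\mathbb B_V,\ t\in T\big\}.$$

**Lemma 3.** *For $0<\gamma\le1$,*
$$\mathrm{fat}_\gamma(H)\le C\Big(\frac{b^2}{\gamma^2}+\frac{b\sqrt r}\gamma\Big).$$

*Proof.* Let $J$ be $\gamma$-shattered with levels $w_i$. Put $\chi(x)=\max\{-1,\min\{1,x/\gamma\}\}$ and
$$\Phi(y,\epsilon)=\sup_{t\in T}\sum_{i\in J}\epsilon_i\,\chi(\langle y,t_i\rangle-w_i).$$
By (T1), $\mathbb E_\epsilon\Phi\le b\|y\|\sqrt{|J|}/\gamma$. By (T2), the function
$$\Psi=\tfrac14\big(\Phi-b\|y\|\sqrt{|J|}/\gamma\big)-|J|/32$$
satisfies the hypothesis of (T5).

For each $\epsilon$, choose a pair $(u,t)$ that realizes this sign pattern. Then
$$\epsilon_i\,\chi(\langle u+\rho\xi,t_i\rangle-w_i)\ge1-\rho|\langle\xi,t_i\rangle|/\gamma,$$
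so $\mathbb E_\xi\Phi(u+\rho\xi,\epsilon)\ge|J|/2$ whenever $\rho\le\gamma/2$. Now (T5) yields
$$\tfrac38|J|\le\frac{b(1+\rho\sqrt r)}\gamma\sqrt{|J|}+\frac2{\rho^2}.$$
Therefore $|J|\le C(b^2/\gamma^2+b^2\rho^2r/\gamma^2+\rho^{-2})$. Take $\rho^2=\min\{\gamma^2/4,\ \gamma/(b\sqrt r)\}$. □

The dimension enters Lemma 3 with the power $\gamma^{-1}$ instead of $\gamma^{-2}$. This allows localization in the norm $|h|_1=N^{-1}\sum_i|h_i|$.

**Lemma 4.** *With $L=C\log^2(eN)$,*
$$\mathbb E\sup_{h\in H}\left[\frac{\langle\epsilon,h\rangle}N-L\sqrt{\frac{b\sqrt r}N\,|h|_1}\right]\le\frac{Lb}{\sqrt N}.$$

*Proof.* Let $\gamma_j=2^{-j}$ for $0\le j\le j_0=\lceil\log_2N\rceil$. By Lemma 3 and (T4), $H$ has sup-norm $\gamma_j$-covers of log-cardinality at most
$$Q_j=C\log^2(eN)\,\big(b^2/\gamma_j^2+b\sqrt r/\gamma_j\big).$$
For $j=0$, use the cover $\{0\}$.

Given $h$, take a nearest element of the $j$th cover and set its entries of modulus at most $2\gamma_j$ to zero. Call the result $h^j$. Then $\|h-h^j\|_\infty\le3\gamma_j$, and $h^j_i\ne0$ implies $|h_i|>\gamma_j$.

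The increment $v^j=h^j-h^{j-1}$ therefore has entries of modulus at most $9\gamma_j$. Its support has size at most $N\min\{1,|h|_1/\gamma_j\}$. Consequently,

$$\|v^j\|^2Q_j\le CN\log^2(eN)\,\big(b^2+b\sqrt r\,|h|_1\big). \tag{7}$$

There are at most $e^{2Q_j}$ possible increments at level $j$. By Hoeffding's inequality, all increments at all levels satisfy $\langle\epsilon,v^j\rangle\le\|v^j\|\sqrt{6Q_j}$, except with probability $\sum_je^{-Q_j}\le1/N$. On this event, we sum over the levels using (7). The remainder $h-h^{j_0}$ contributes at most $3/N$ to $\langle\epsilon,h\rangle/N$. On the exceptional event, the supremum is at most one. □

## Appendix B: Proof of Theorem 1 and Proposition 1

### A. Proof of Theorem 1

The triangle inequality and the optimality of $\hat g$ give
$$\mathcal E(p_{\hat g})\le2\,\mathbb E\,d_{\mathcal F}(p_x,\hat p_x)+2\,\mathbb E\sup_gd_{\mathcal F}(p_g,\hat p_g).$$
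The first term is bounded by (6). By symmetrization, the second is at most $4\,\mathbb EY_d$, with $\nu=0$ and $T=\{(g(Z_i))_{i\le m}:g\in\mathcal G\}$. This set is $A$-regular, so Lemmas 1 and 2 finish the proof. □

### B. Reduction to the Pool

Define the training and held-out distributions of $\hat g_j$ by
$$q_j^+=\frac1k\sum_i\delta_{\hat g_j(Z_{i,\epsilon_{ji}})},\qquad q_j^-=\frac1k\sum_i\delta_{\hat g_j(Z_{i,-\epsilon_{ji}})}.$$
Let $q_I^\pm$ be their averages over $I\subset[K]$, and write $q^\pm=q^\pm_{[K]}$. Then

$$(q_I^+-q_I^-)f=\sum_{a=\pm1}\frac1{k|I|}\sum_{j\in I}\sum_{i\le k}a\,\epsilon_{ji}\,f(\hat g_j(Z_{i,a})). \tag{8}$$

Partition $[K]$ into one or two groups, and let $\omega$ be the maximum of $d_{\mathcal F}(\hat p_x,q_I^+)$ over the groups. For any fixed $g$, the optimality of $\hat g_j$ gives
$$d_{\mathcal F}(\hat p_x,q_j^+)\le d_{\mathcal F}(p_x,p_g)+d_{\mathcal F}(p_x,\hat p_x)+e_j,$$
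where $e_j$ is the distance from $p_g$ to its empirical version on the $j$th half pool. By convexity and (6),
$$\mathbb E\,\omega\le\inf_gd_{\mathcal F}(p_x,p_g)+6\sqrt{d/n}+12\sqrt{d/k}.$$
The held-out half is i.i.d. and independent of $\hat g_j$, so $\mathbb E\,d_{\mathcal F}(q_j^-,p_{\hat g_j})\le6\sqrt{d/k}$. Combining these bounds,

$$\mathcal E(\hat q_K)\le\mathbb E\big[d_{\mathcal F}(\hat p_x,q^-)-\omega\big]+C\sqrt{d/n}+C\sqrt{d/m}. \tag{9}$$

With a single group, this implies

$$\mathcal E(\hat q_K)\le\mathbb E\,d_{\mathcal F}(q^+,q^-)+C\sqrt{d/n}+C\sqrt{d/m}. \tag{10}$$

In the rest of Appendices B and C, we condition on the real samples and the pool. The pairs $(q_j^+,q_j^-)$ are then i.i.d.

### C. Proof of Proposition 1

Let $\Delta_j$ be the difference between the mean vectors of $q_j^+$ and $q_j^-$. By (8) and regularity, $\langle u,\mathbb E\Delta_1\rangle\le2A/\sqrt k$ for every unit vector $u$. By (8), Lemma 2 and the variance bound in (T2),
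$$\mathbb E\|\Delta_1\|^2\le\min\big\{4,\ C(A^2+A\sqrt D)/k\big\}.$$
Therefore
$$\mathbb E\,d_{\mathcal F}(q^+,q^-)=\mathbb E\Big\|\frac1K\sum_j\Delta_j\Big\|\le\frac{2A}{\sqrt k}+\sqrt{\frac{\mathbb E\|\Delta_1\|^2}K},$$
and (10) gives the result. □

## Appendix C: Proof of Theorem 2

**Step 1: a dimension-free bound.** For each fixed $f\in\mathcal F$ and all $z_1,\dots,z_k$,
$$\mathbb E\sup_g\sum_i\epsilon_if(g(z_i))\le A\sqrt k.$$
At depth one, this is Definition 1. It passes from depth $j$ to depth $j+1$ by (5), subadditivity of the supremum and (T1). Writing $\bar q^\pm=\mathbb Eq_1^\pm$, we obtain from (8) that $d_{\mathcal F}(\bar q^+,\bar q^-)\le2A/\sqrt k$.

Draw one point independently from each $q_j^+$. These $K$ points are i.i.d. with law $\bar q^+$, and their empirical distribution has conditional mean $q^+$ given the signs. Jensen's inequality and (6) give $\mathbb E\,d_{\mathcal F}(q^+,\bar q^+)\le6\sqrt{d/K}$. The same holds for $q^-$. Thus

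$$\mathbb E\,d_{\mathcal F}(q^+,q^-)\le2A/\sqrt k+12\sqrt{d/K}. \tag{11}$$

By (10), this proves the theorem if $K\ge m$ or $\kappa\ge1$. From now on, assume that $K<m$ and $D<m^2$.

**Step 2: subspaces determined by the other group.** Split $[K]$ into groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, and define $\omega$ for this partition. The *slack* of a group $I$ at $f$ is
$$S_I(f)=\omega-(\hat p_x-q_I^+)f\ge0.$$
Fix one group $I$, call the other $I'$, and condition also on the signs of $I'$. The signs of $I$ remain independent and uniform. Put $N=k|I|$ and $b=A\sqrt{|I|}$.

The matrix $\Sigma=\int xx^\top\,d(\hat p_x+q_{I'}^+)$ is now fixed and has trace at most $2$. Its $i$th largest eigenvalue is therefore at most $2/i$. For $0\le\ell\le\lfloor\log_4D\rfloor$, let $V_\ell$ be spanned by the eigenvectors with indices in $[4^\ell,4^{\ell+1})$, and let $\Pi_\ell$ project onto $V_\ell$. There are $O(\log m)$ such subspaces. Define
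$$\mu_\ell=2^{1-\ell},\qquad\kappa_\ell=2^{\ell+1}b/N.$$
These satisfy

$$\mu_\ell\kappa_\ell=\frac{4b}N,\qquad\sum_\ell\kappa_\ell\le\frac{4b\sqrt D}N\le\frac{C\kappa}{\sqrt K}. \tag{12}$$

By Cauchy–Schwarz, every matrix $\mathbf W$ satisfies

$$\int\|\mathbf W\Pi_\ell x\|\,d(\hat p_x+q^+_{I'})\le\mu_\ell\|\mathbf W\Pi_\ell\|_F. \tag{13}$$

For a network $f$, write $\beta_\ell=\|\mathbf W_1\Pi_\ell\|_F$, so that $\sum_\ell\beta_\ell^2\le1$.

**Step 3: the overfitting of group $I$.** For $a=\pm1$, let
$$T_a=\big\{(g_j(Z_{i,a}))_{j\in I,\,i\le k}:g_j\in\mathcal G\big\}.$$
This set is $b$-regular. Indeed, a set $J$ of coordinates splits into parts $J_j$, one for each generator, and $\sum_jA\sqrt{|J_j|}\le b\sqrt{|J|}$.

Let $L=O(\log^2m)$ be as in Lemma 4. Apply Lemma 1 to $T_a$ with the signs $a\epsilon_{ji}$ and the weights
$$c_\ell(t)=L\sqrt{\kappa_\ell\,\eta_\ell(t)},\qquad\eta_\ell(t)=\sup_{u\in\mathbb B_{V_\ell}}\frac1N\sum_{j,i}|\langle u,t_{ji}\rangle|.$$
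Decomposing $u=\sum_\ell\Pi_\ell u$ shows that $Y_1$ is at most the sum over $\ell$ of the nonnegative suprema in Lemma 4, taken with $V=V_\ell$ and $r=4^{\ell+1}$. Let $\Xi\ge0$ be the sum of the two resulting variables $Y_d$, one for each $a$. Since $b/\sqrt N=A/\sqrt k$,

$$\mathbb E\,\Xi\le C\,\frac{A\log^3m+\sqrt d}{\sqrt m}. \tag{14}$$

For the two arrays produced by the trained generators, $\eta_\ell(t)$ is at most
$$\hat\eta_\ell=\sup_{u\in\mathbb B_{V_\ell}}(q_I^++q_I^-)|\langle u,\cdot\rangle|.$$
By (8), simultaneously for all $f\in\mathcal F$,

$$(q_I^+-q_I^-)f\le\Xi+2L\sum_\ell\beta_\ell\sqrt{\kappa_\ell\hat\eta_\ell}. \tag{15}$$

**Step 4: the training loss controls the spread.** Let $u\in\mathbb B_{V_\ell}$. Since $d\ge2$, the four functions $\pm\sigma(\pm\langle u,\cdot\rangle)$ belong to $\mathcal F$. Each has $\beta_\ell\le1$, and $\beta_{\ell'}=0$ for $\ell'\ne\ell$. The definition of $\omega$ and (13) give
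$$q_I^+|\langle u,\cdot\rangle|\le\mu_\ell+2\omega.$$
Applying (15) to $-\sigma(\pm\langle u,\cdot\rangle)$ gives
$$(q_I^--q_I^+)|\langle u,\cdot\rangle|\le2\Xi+4L\sqrt{\kappa_\ell\hat\eta_\ell}\le2\Xi+\tfrac12\hat\eta_\ell+8L^2\kappa_\ell.$$
Add twice the first inequality to the second, take the supremum over $u$, and rearrange. This yields

$$\hat\eta_\ell\le8\omega+4\mu_\ell+4\Xi+16L^2\kappa_\ell. \tag{16}$$

**Step 5: the slack of group $I'$.** Fix $f\in\mathcal F$, and put
$$\Gamma_\ell=\max\{0,\ \omega\beta_\ell^2/2-\mu_\ell\beta_\ell\},\qquad\Lambda=\{\ell:\Gamma_\ell>0\}.$$
Let $f'$ be the network obtained by replacing $\mathbf W_1$ with $\mathbf W_1-\sum_{\ell\in\Lambda}\mathbf W_1\Pi_\ell$. By homogeneity, $f'\in(1-\sum_{\ell\in\Lambda}\beta_\ell^2)^{1/2}\mathcal F$. Hence
$$(\hat p_x-q^+_{I'})f'\le\omega-\frac\omega2\sum_{\ell\in\Lambda}\beta_\ell^2.$$
Also, $|f(x)-f'(x)|\le\sum_{\ell\in\Lambda}\|\mathbf W_1\Pi_\ell x\|$. By (13), replacing $f'$ with $f$ increases the left side by at most $\sum_{\ell\in\Lambda}\mu_\ell\beta_\ell$. Therefore

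$$S_{I'}(f)\ge\sum_\ell\Gamma_\ell. \tag{17}$$

**Step 6: each group pays for the other.** Since $\omega\beta_\ell^2\le2\Gamma_\ell+2\mu_\ell$, inequality (16) gives
$$\beta_\ell^2\hat\eta_\ell\le16\Gamma_\ell+20\mu_\ell+4\beta_\ell^2\Xi+16L^2\kappa_\ell.$$
Taking square roots term by term and using the AM–GM inequality,
$$2L\beta_\ell\sqrt{\kappa_\ell\hat\eta_\ell}\le\tfrac12\Gamma_\ell+\beta_\ell^2\Xi+44L^2\kappa_\ell+9L\sqrt{\mu_\ell\kappa_\ell}.$$
We sum over $\ell$ and use (12), (15), (17) and $\sqrt{b/N}\le A/\sqrt k$. For all $f\in\mathcal F$,

$$(q_I^+-q_I^-)f\le\tfrac12S_{I'}(f)+R_I,\qquad R_I=2\Xi+C\,\frac{\kappa\log^4m}{\sqrt K}+C\,\frac{A\log^3m}{\sqrt m}. \tag{18}$$

The same argument applies with the groups exchanged. The weights $\pi_I=|I|/K$ lie in $[1/3,2/3]$, so $\pi_I/2\le\pi_{I'}$. Since the slacks are nonnegative, summing over the two groups gives
$$(\hat p_x-q^-)f\le\sum_I\pi_I\Big[\omega-S_I(f)+\tfrac12S_{I'}(f)+R_I\Big]\le\omega+\sum_I\pi_IR_I.$$
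Take the supremum over $f$ and then expectations. Inequalities (14) and (9) complete the proof. □

## Appendix D: Proof of Theorem 3

Since $\mathcal E_K^*$ contains a supremum over classes, it suffices to prove each of the three terms separately, truncated at one. At every depth,

$$\Big\|\int x\,dq\Big\|\le d_{\mathcal F}(\delta_0,q)\le\int\|x\|\,dq. \tag{19}$$

The first inequality is an equality for $d=1$, and follows from $\sigma(t)\ge t$ for $d\ge2$.

**Step 1: the term $1/\sqrt n$.** Let $\mathcal G$ consist of the constant maps $te_1$ for $t\in[0,1]$. This class is $1$-regular. By homogeneity, the distance between two distributions on the segment $[0,1]e_1$ equals the distance between their means. For $p_x=(1-t)\delta_0+t\delta_{e_1}$, the best generator has distance zero. The estimation error is then the absolute error in estimating a Bernoulli mean from $n$ samples, whose minimax value is at least $c/\sqrt n$.

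**Step 2: a testing bound.** From now on, $p_x=\delta_0$, so the real samples carry no information. Let $M\ge16$ and draw $\tau^*$ uniformly from $[M]$. Let $z\in\{0,1\}^M$ have independent coordinates of mean $p_1$, except that coordinate $\tau^*$ has mean $p_0$. We use two choices.

1. $p_1=\frac12$ and $p_0=\frac12-\Delta$, where $\Delta=\frac14\min\{1,\sqrt{(\log M)/m}\}$.
2. $p_1=\Delta'$ and $p_0=0$, where $\Delta'=\frac18\min\{1,(\log M)/m\}$.

The divergence $\mathrm{KL}(\mathrm{Ber}(p_0)\|\mathrm{Ber}(p_1))$ is at most $4\Delta^2$ and $2\Delta'$, respectively. Comparing with the law in which all means equal $p_1$, the mutual information between $\tau^*$ and the pool is at most $\frac14\log M$.

Let $\alpha$ be any data-dependent probability vector on $[M]$. Fano's inequality, applied to an index drawn from $\alpha$, gives

$$\mathbb E\,\alpha_{\tau^*}\le\frac14+\frac{\log2}{\log M}\le\frac12. \tag{20}$$

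Below, $\mathcal G=\{g_1,\dots,g_M\}$ is defined on $[-1,1]^M$, and $\alpha_\tau$ is the total weight that the estimator gives to $g_\tau$.

**Step 3: the term $A/\sqrt m$.** Take $M=\lceil e^{3A^2}\rceil$ and $g_\tau(z)=z_\tau e_1/3$. The finite-class bound $\frac13\sqrt{2k\log M}\le A\sqrt k$ shows that this class is $A$-regular. Under choice 1, both inequalities in (19) are equalities, so the excess distance is $\Delta(1-\alpha_{\tau^*})/3$. By (20), its mean is at least $c\min\{1,A/\sqrt m\}$.

**Step 4: the interplay term.** We use restricted isometries [22]. There is a universal $C_0$ such that, whenever $1\le s\le M$ and $D\ge C_0s\log M$, there are unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^D$ with

$$\tfrac12\|v\|^2\le\Big\|\sum_\tau v_\tau\theta_\tau\Big\|^2\le2\|v\|^2\qquad\text{for all $s$-sparse }v. \tag{21}$$

Take $M=\lceil e^{3A\sqrt D}\rceil$ and $s=\lfloor\sqrt D/(4C_0A)\rfloor$. If $K>s$, then $\psi/\sqrt K\le C\min\{1,A/\sqrt m\}$, and Step 3 suffices. Assume therefore that $K\le s$. Then vectors satisfying (21) exist, and $\log(2M)/s\le CA^2$.

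Fix a unit vector $u$. By (21), the $s$ largest numbers $\langle u,\theta_\tau\rangle^2$ sum to at most $2$, so all the others are at most $2/s$. Using second moments for the former and the finite-class bound for the latter,
$$\mathbb E\max_\tau\Big|\langle u,\theta_\tau\rangle\sum_{i\le k}\epsilon_iz_{i,\tau}\Big|\le\sqrt{2k}+\sqrt{2/s}\,\sqrt{2k\log(2M)}\le C_1A\sqrt k,$$
with a universal $C_1\ge1$. Thus the generators $g_\tau(z)=z_\tau\theta_\tau/C_1$ form an $A$-regular class.

*Case $K=1$.* Use choice 1. By (19), $d_{\mathcal F}(\delta_0,p_{g_\tau})=\mathbb Ez_\tau/C_1$. The excess distance is therefore $\Delta(1-\alpha_{\tau^*})/C_1$.

*Case $d=1$.* Use choice 1 and subtract $p_0$ from every latent coordinate. Then $g_{\tau^*}$ has mean zero, and hence distance zero. Since $\alpha$ is $K$-sparse, (21) shows that the mixture has distance
$$\frac\Delta{C_1}\Big\|\sum_{\tau\ne\tau^*}\alpha_\tau\theta_\tau\Big\|\ge\frac{\Delta(1-\alpha_{\tau^*})}{C_1\sqrt{2K}}.$$

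*Case $d\ge2$ and $K\ge2$.* Use choice 2. Then $p_{g_{\tau^*}}=\delta_0$. By (19) and (21), the mixture has distance at least $\Delta'(1-\alpha_{\tau^*})/(C_1\sqrt{2K})$.

Since $(\log M)/m\ge\kappa$, inequality (20) gives an expected error of at least $c\psi/\sqrt K$ in each case. □
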